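\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Q{{\mathbb{Q}}}
\def\cS{{\mathcal{S}}}
\def\cR{{\mathcal{R}}}
\def\cG{{\mathcal{G}}}
\def\tH{{\widetilde{H}}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Examples}

\title[Prime numbers and multiplier rules]{Prime numbers and the minimal homological multiplier rules for semialgebraic Dini-derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
A nonsmooth multiplier rule asserts that, at a local solution, some Lagrangian passes a test of stationarity. We find all the tests for which this is true, among those which depend only on the integral homology of the cone where the Dini-derivative is negative, reject nonzero linear functions, and reject $f(x)-|t|$ whenever they reject $f$. The problems are finite-dimensional, of arbitrary size, and their data are Lipschitz with semialgebraic directional derivatives at the solution. When the equality constraints are $C^1$, the rule holds if and only if, for some prime $p$, the test accepts every cone whose Euler characteristic is not $1$ modulo $p$. There is therefore exactly one minimal rule for each prime. For such data, each of these rules refines the rule of Bachir and Lyu, and the modified Dini-derivative is the support function of each of the associated subdifferentials. If even one nonsmooth equality constraint is allowed, all these rules fail, and there is a unique minimal test: it accepts the cones which are not rationally acyclic.
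\end{abstract}
\maketitle

{\bf 2020 Mathematics Subject Classification:} 90C46, 49J52, 14P10, 55U10.

\section{Introduction}\label{S1}

We ask how strong a first-order necessary condition of Fritz John type can be made when the data are not differentiable. Let $\Omega$ be an open subset of $\R^n$, $n\geq1$, and let $f:\Omega\to\R$ be Lipschitz near $x\in\Omega$. Its upper Dini-derivative and its modified upper Dini-derivative are
\begin{align*}
D^+f(x)(u)&=\limsup_{t\to0^+}\frac{f(x+tu)-f(x)}{t},\\
D^+_Mf(x)(u)&=\sup_{w\in\R^n}\{D^+f(x)(u+w)-D^+f(x)(w)\}.
\end{align*}
Bachir and Lyu \cite{BL} obtained multiplier rules in terms of $D^+_M$. The passage from $D^+$ to $D_M^+$ restores sublinearity, but it forgets the shape of the {\it descent cone}
\[
N(f,x):=\{u\in\R^n: D^+f(x)(u)<0\}.
\]
We record this shape, as one does in Morse theory, by the graded group
\[
C(f,x):=H_*(\R^n,N(f,x);\Z),
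\]
whose components we call the {\it Dini critical groups}.

We call $f$ {\it tame at $x$} if it is Lipschitz near $x$, the upper limit defining $D^+f(x)(u)$ is a limit for every $u$, and the function $D^+f(x)$ is semialgebraic. This covers Lipschitz semialgebraic functions, piecewise $C^1$ functions, and Lipschitz functions which are differentiable at $x$. Let $\cG$ be the set of isomorphism classes of the graded groups $C(f,x)$, for $f$ tame at $x$ and $n$ arbitrary. These groups are finitely generated, so we can set
\[
\chi(C):=\sum_q(-1)^q\rank C_q,\qquad \ind(f,x):=\chi(C(f,x))=1-\chi(N(f,x)).
\]
We write $C[s]$ for $C$ with all degrees raised by $s$.

A {\it test} is a subset $\cS$ of $\cG$ such that

$(T_1)$ $0\notin\cS$;

$(T_2)$ if $C\in\cG\setminus\cS$, then $C[1]\notin\cS$.

\noindent
We say that $f$ is {\it $\cS$-stationary} at $x$ when $C(f,x)\in\cS$. Condition $(T_1)$ says that a nonzero linear function is not stationary. Condition $(T_2)$ says that a nonstationary function does not become stationary when the absolute value of a new variable is subtracted from it (Proposition \ref{prop1}). For each prime number $p$, the set
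\[
\cS_p:=\{C\in\cG:\chi(C)\not\equiv0 \pmod p\}
\]
is a test.

Let $m,k\geq0$, let $f_0,\dots,f_m:\Omega\to\R$ and $h:\Omega\to\R^k$, and let $\hat x$ be a local solution of
\begin{equation*}
(\mathcal{P})
\left\{
\begin{array}[c]{l}
\min f_0\\
x\in\Omega\\
f_i(x)\leq0,\quad 1\leq i\leq m\\
h(x)=0.
\end{array}
\right.
\end{equation*}
Denote by $\Lambda$ the set of vectors $(\lambda,\mu)\in\R_+^{m+1}\times\R^k$ of Euclidean norm $1$ such that $\lambda_if_i(\hat x)=0$ for $1\leq i\leq m$, and put
\[
L_{\lambda,\mu}:=\sum_{i=0}^m\lambda_if_i+\langle\mu,h\rangle .
\]
We say that {\it the $\cS$-rule holds at $\hat x$} if $L_{\lambda,\mu}$ is $\cS$-stationary at $\hat x$ for some $(\lambda,\mu)\in\Lambda$. The smaller the test, the stronger the rule. The first main result lists the tests for which the rule is true. It is proved in Section \ref{S3}, after an index formula and four lemmas.

\begin{theorem}\label{thm1}
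For a test $\cS$, the following assertions are equivalent.

$(i)$ For all $n,m,k$, the $\cS$-rule holds at every local solution $\hat x$ of every problem $(\mathcal P)$ such that
\begin{itemize}
\item[$(a)$] $f_0,\dots,f_m$ are tame at $\hat x$;
\item[$(b)$] $h$ is of class $C^1$ near $\hat x$.
\end{itemize}

$(ii)$ For all $n,m$, the $\cS$-rule holds at $0$ whenever $k=0$, the $f_i$ are continuous, piecewise linear and positively homogeneous on $\R^n$, and $0$ is the unique global solution.

$(iii)$ There is a prime number $p$ such that $\cS_p\subset\cS$.

The tests $\cS_p$ are pairwise incomparable. They are therefore exactly the minimal tests satisfying $(i)$.
\end{theorem}

Under $(a)$ and $(b)$, every $\cS$-stationary Lagrangian satisfies
\begin{equation}\label{BLrule}
0\leq D_M^+L_{\lambda,\mu}(\hat x)(u)\leq\sum_{i=0}^m\lambda_iD^+_Mf_i(\hat x)(u)+\langle\mu,dh(\hat x)u\rangle\qquad(u\in\R^n).
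\end{equation}
Thus each $\cS_p$-rule implies the conclusion of \cite{BL}, written for minimization. In the other direction, the modified Dini-derivative is recovered by convexifying any of the rules of Theorem \ref{thm1} (Corollary \ref{cor1}). The multiplier really depends on $p$: in a planar problem with one constraint, the multipliers for $p=2$ and for $p=3$ can form disjoint sets (Examples \ref{Ex1}). The results of \cite{BL} also cover infinite-dimensional spaces and data which are not tame; our classification does not.

Multiplier rules for Lipschitz data go back to Clarke \cite{Cl}. Ioffe \cite{Io} replaced Clarke's subdifferential by the smaller one of Michel and Penot, and Ye \cite{Ye} combined this with pointwise differentiability. The paper \cite{BL}, which continues the work of Blot \cite{Bl}, uses a derivative that is smaller still. Limiting subdifferentials \cite{Mo} improve on Clarke's rule in a different way; they are not determined by critical groups and lie outside our classification. Homological notions of criticality are classical \cite{Ch}. Vichery \cite{Vc} built a subdifferential from one of them, using the microlocal theory of \cite{KS}, and Shikhman \cite{Sh} discusses the topological relevance of stationarity notions for structured constraints. Our index is of the type introduced by Banchoff \cite{Ba}. We know of no earlier classification of multiplier rules in these terms.

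The implication $(iii)\Rightarrow(i)$ comes from an identity: at a solution where $dh(\hat x)$ is onto, the indices of the Lagrangians have integral $1$ over $\Lambda$ with respect to the Euler characteristic. This is a short application of the calculus of Viro and Schapira \cite{Vi,Sc}; for a related formula about quadratic forms, see \cite{AL}. The main work is the converse. Given any family of critical groups with coprime indices, we must build a problem in which every Lagrangian has either trivial critical groups or, up to a shift, those of a member of the family. We use coloured complexes, in the setting of Meshulam's lemma \cite{Me}, and an elementary form of the idea behind Thomason's classification of dense subcategories \cite{Th}.
\vskip3mm
The second main result (Theorem \ref{thm3}) concerns the problem $(\mathcal P)$ when the components of $h$ are also merely tame. The primes then disappear. The $\cS$-rule holds for all such problems if and only if $\cS$ contains
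\[
\cS_0:=\{C\in\cG: C\otimes\Q\neq0\},
\]
and problems with a single nonsmooth equality constraint already force this inclusion.
\vskip3mm
Section \ref{S2} contains notation, elementary facts and examples. Theorem \ref{thm1} and Corollary \ref{cor1} are proved in Section \ref{S3}. Theorem \ref{thm3} is stated and proved in Section \ref{S4}.

\section{Dini critical groups: definitions, notation and known facts}\label{S2}

Homology has integer coefficients unless otherwise stated, and $H(X,X')$ and $\tH(X)$ denote the full graded groups. We write $\Z[s]$ for $\Z$ placed in degree $s$, and we use the convention $\tH(\emptyset)=\Z[-1]$. Then
\[
C(f,x)\cong\tH(N(f,x))[1].
\]
The functions which are tame at $x$ form a vector space. On this space $f\mapsto D^+f(x)$ is linear, and hence $f\mapsto D_M^+f(x)(u)$ is sublinear. This gives the second inequality of \eqref{BLrule}. The first one follows from $(T_1)$ and part $(ii)$ below.

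\begin{proposition}\label{prop1}
Let $f$ be Lipschitz near $x$.

$(i)$ If $g(y,t)=f(y)-|t|$, then $C(g,(x,0))\cong C(f,x)[1]$.

$(ii)$ If $C(f,x)\neq0$, then $D^+_Mf(x)(u)\geq0$ for all $u\in\R^n$.
\end{proposition}

\begin{proof}
The function $P=D^+f(x)$ is Lipschitz and positively homogeneous.

$(i)$ The descent cone of $g$ is the union of the open contractible sets $\{t>P(u)\}$ and $\{t<-P(u)\}$. Their intersection deformation retracts onto $N(f,x)\times\{0\}$. The Mayer--Vietoris sequence gives the result.

$(ii)$ Suppose that $D_M^+f(x)(u)<0$. Then $P(u)<0$, and for $w\in N(f,x)$ and $0\leq\theta\leq1$,
\[
P((1-\theta)w+\theta u)\leq(1-\theta)P(w)+\theta D^+_Mf(x)(u)<0 .
\]
So $N(f,x)$ is star-shaped about $u$, and $C(f,x)=0$.
\end{proof}

We shall use the following facts from Euler calculus (see \cite[Chapter 4]{Dr} and \cite{Vi,Sc}). A semialgebraic set $A$ is a finite disjoint union of cells $e$, each semialgebraically homeomorphic to $\R^{\dim e}$. The integer $\chi_c(A)=\sum_e(-1)^{\dim e}$ does not depend on the decomposition. It is additive and multiplicative, and it vanishes on a half-open interval and on a closed half-line. If $A$ is locally compact, it is the Euler characteristic of the cohomology of $A$ with compact supports. In particular $\chi_c(A)=\chi(A)$ for $A$ compact, and, by Poincar\'e duality, $\chi_c(A)=(-1)^n\chi(A)$ for $A$ open in $\R^n$. Therefore, if $f$ is tame at $x$,
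\begin{equation}\label{indc}
\ind(f,x)=(-1)^n\chi_c\bigl(\{u\in\R^n:D^+f(x)(u)\geq0\}\bigr).
\end{equation}
An integer-valued function $\varphi$ is {\it constructible} if it takes finitely many values and has semialgebraic level sets. Its integral is
\[
\int\varphi\,d\chi:=\sum_{j\in\Z}j\,\chi_c(\{\varphi=j\}).
\]
Fubini's theorem holds: on a product, the partial integrals of a constructible function are constructible, and the two iterated integrals are equal.

\begin{example}\label{Ex1}
$1/.$ If $D^+f(x)$ is sublinear, then $N(f,x)$ is convex. Hence $C(f,x)=\Z[0]$ when $D^+f(x)\geq0$, and $C(f,x)=0$ otherwise. For tame functions which are differentiable or convex, every test $\cS_p$ thus gives the usual stationarity.

$2/.$ The function $f(x)=\min(x,0)$ on $\R$ satisfies $D^+_Mf(0)\geq0$, and $0$ is both a Clarke subgradient and a limiting subgradient at $0$. Its descent cone is a half-line, so every test rejects it.

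$3/.$ Cut $\R^2$ into eight sectors along the axes and the diagonals. Let $(f_0,f_1)$ be linear on each sector, with the value $(1,1)$ at the four points $(\pm1,\pm1)$, the value $(-2,1)$ at $(1,0)$, $(0,1)$ and $(-1,0)$, and the value $(1,-2)$ at $(0,-1)$. Away from the origin $\max(f_0,f_1)>0$, so the origin minimizes $f_0$ subject to $f_1\leq0$. The descent cone of $(1-s)f_0+sf_1$ is a disjoint union of open sectors, and counting them gives
\[
\ind((1-s)f_0+sf_1,0)=
\begin{cases}
-2,& 0\leq s\leq1/3,\\
-3,& 1/3<s<2/3,\\
0,& 2/3\leq s\leq1.
\end{cases}
\]
The $\cS_3$-rule selects the first interval and the $\cS_2$-rule selects the second. By contrast, \eqref{BLrule} holds for every $s\in[0,1]$, since the Lagrangian has opposite gradients on the sector spanned by $(1,0),(1,1)$ and on the opposite sector.
\end{example}

\section{Optimization with inequality and smooth equality constraints}\label{S3}

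We begin with the index formula, from which the $\cS_p$-rules will follow.

\begin{theorem}\label{thm2}
Let $\hat x$ be a local solution of $(\mathcal P)$. Assume $(a)$ and $(b)$ of Theorem \ref{thm1} and, if $k\geq1$, assume that $dh(\hat x)$ is onto. Then $(\lambda,\mu)\mapsto\ind(L_{\lambda,\mu},\hat x)$ is constructible on $\Lambda$, and
\[
\int_\Lambda\ind(L_{\lambda,\mu},\hat x)\,d\chi(\lambda,\mu)=1 .
\]
In particular, the indices of the Lagrangians have greatest common divisor $1$.
\end{theorem}

\begin{proof}
By continuity we can discard the inactive constraints. Put $P_i=D^+f_i(\hat x)$ and $A=dh(\hat x)$. No vector $u$ satisfies both $Au=0$ and $P_i(u)<0$ for all $0\leq i\leq m$. Indeed, the implicit function theorem would give a curve $\hat x+tu+o(t)$ on which $h$ vanishes. Since the $f_i$ are Lipschitz, its points would be feasible and better than $\hat x$ for small $t>0$.

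It follows that, for every $u\in\R^n$, the closed convex cone
\[
\Gamma_u=\Bigl\{(\lambda,\mu)\in\R_+^{m+1}\times\R^k:\sum_{i=0}^m\lambda_iP_i(u)+\langle\mu,Au\rangle\geq0\Bigr\}
\]
contains a vector $\gamma$ whose $\lambda$-component is nonzero. As $-\gamma\notin\Gamma_u$, the set $\Gamma_u\setminus\{0\}$ is star-shaped about $\gamma$. So $\Gamma_u\cap\Lambda$ is compact and contractible, and $\chi_c(\Gamma_u\cap\Lambda)=1$. By \eqref{indc} and Fubini's theorem, the index is constructible and
\[
\int_\Lambda\ind(L_{\lambda,\mu},\hat x)\,d\chi=(-1)^n\int_{\R^n}\chi_c(\Gamma_u\cap\Lambda)\,d\chi(u)=(-1)^n\chi_c(\R^n)=1.\qedhere
\]
\end{proof}

In the last of Examples \ref{Ex1}, the formula reads $(-2)\cdot1+(-3)\cdot(-1)+0\cdot1=1$.

We turn to the converse. All simplicial complexes below are finite. A subcomplex is {\it full} if it contains every simplex whose vertices all belong to it. The first lemma is a standard device of piecewise linear topology.

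\begin{lemma}\label{lem1}
Let $K$ be a simplicial complex with $n\geq 1$ vertices. The sphere $\{x\in\R^n:\|x\|_1=1\}$ has a rectilinear triangulation $\Theta$ containing $K$ as a full subcomplex. Every real function on the vertices of $\Theta$ extends uniquely to a function $\psi$ on $\R^n$ which is linear on the cone over each simplex. The cone $N(\psi,0)$ is homotopy equivalent to the full subcomplex of $\Theta$ spanned by the vertices where $\psi<0$.
\end{lemma}

\begin{proof}
Send the vertices of $K$ to the vectors of the canonical basis. Then $K$ is a subcomplex of the boundary of the cross-polytope. Star each simplex not in $K$ at its barycentre, in order of decreasing dimension. In the resulting triangulation $\Theta$, every simplex not in $K$ has a vertex outside $K$.

The existence and uniqueness of $\psi$ are clear, and $D^+\psi(0)=\psi$. The cone $\{\psi<0\}$ deformation retracts onto its intersection with the sphere. At a point of this intersection, multiply by $1-t$ the barycentric coordinates of the vertices where $\psi\geq0$, and renormalize. The function $\psi$ stays negative for $0\leq t\leq1$, and we obtain a deformation retraction onto the stated subcomplex.
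\end{proof}

Let $m\geq1$ and $V=\{0,\dots,m\}$. Let $\Delta$ be the simplex with vertex set $V$, and let $\Delta_I$ be its face spanned by $I\subset V$.

\begin{definition}
A coloured complex is a simplicial complex $K$ with a map, called the colour, from its vertices to $V$. For $\emptyset\neq I\subset V$, $K_I$ is the full subcomplex spanned by the vertices with colour in $I$. A simplex is complete if every colour occurs among its vertices.

A block is a coloured complex containing a distinguished copy of $\Delta$ in which the vertex $i$ has colour $i$. A block is thin if it has no other complete simplex.
\end{definition}

If $K$ is obtained by gluing finitely many blocks $B^\alpha$ along $\Delta$, then $K$ is a block, and it is thin when all the $B^\alpha$ are thin. Since $\Delta_I$ is contractible,
\begin{equation}\label{sum}
\tH(K_I)\cong\bigoplus_\alpha\tH(B^\alpha_I)\qquad(\emptyset\neq I\subset V).
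\end{equation}
The next lemma sends the successive quotients of a filtration to different sets of colours.

\begin{lemma}\label{lem2}
Let $\ell\geq0$ and $\emptyset\neq A_0\subsetneq\dots\subsetneq A_\ell\subset V$. Let $Y_0\supset\dots\supset Y_{\ell+1}$ be nonempty simplicial complexes, with $Y_0$ contractible. There is a block $B$ such that, for $\emptyset\neq I\subset V$,
\[
\tH(B_I)\cong
\begin{cases}
H(Y_s,Y_{s+1})[\,|A_s|-2\,],&\text{if } I=A_s \text{ with } 0\leq s\leq\ell,\\
0,&\text{otherwise.}
\end{cases}
\]
All its complete simplices lie in a subcomplex which triangulates $Y_{\ell+1}\times\Delta$, and its distinguished simplex is $\{y\}\times\Delta$ for a vertex $y$ of $Y_{\ell+1}$. In particular, $B$ is thin if $Y_{\ell+1}$ is a point.
\end{lemma}

\begin{proof}
For $s\leq\ell$, let $W_s$ be the union of the faces of $\Delta$ which do not contain $\Delta_{A_s}$, and let $W_{\ell+1}=\Delta$. These complexes increase with $s$. Set
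\[
B=\bigcup_{s=0}^{\ell+1}Y_s\times W_s\ \subset\ Y_0\times\Delta .
\]
Order the vertices of $Y_0$ and give $Y_0\times\Delta$ the usual product triangulation, which has no new vertices. Then $B$ is a subcomplex. Give the vertex $(y,i)$ the colour $i$. An interior point of a complete simplex projects to the interior of $\Delta$, which meets no $W_s$ with $s\leq\ell$. So the complete simplices lie in $Y_{\ell+1}\times\Delta$.

Fix $I\neq\emptyset$ and put $W_{s,I}=W_s\cap\Delta_I$, so that $B_I=\bigcup_sY_s\times W_{s,I}$. Denote by $\mathsf c$ the simplicial chain complex and by $\tilde{\mathsf c}$ the augmented one, in which the empty simplex has degree $-1$. Consider
\[
\mathcal E=\sum_{s=0}^{\ell+1}\mathsf c(Y_s)\otimes\tilde{\mathsf c}(W_{s,I})\ \subset\ \mathsf c(Y_0)\otimes\tilde{\mathsf c}(\Delta_I).
\]
The generators $\sigma\otimes\emptyset$ span a subcomplex isomorphic to $\mathsf c(Y_0)[-1]$. The quotient is the cellular chain complex of $B_I$ for the product cells. Up to sign, the connecting homomorphism is induced by the projection $B_I\to Y_0$. Since $Y_0$ is contractible and $B_I\neq\emptyset$, we get $H(\mathcal E)\cong\tH(B_I)$.

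Now filter $\mathcal E$ by its intersections with the complexes $\mathsf c(Y_s)\otimes\tilde{\mathsf c}(\Delta_I)$. With $Y_{\ell+2}=\emptyset$, the successive quotients are
\[
\mathsf c(Y_s,Y_{s+1})\otimes\tilde{\mathsf c}(W_{s,I}),\qquad0\leq s\leq\ell+1 .
\]
If $s=\ell+1$ or $A_s\not\subset I$, then $W_{s,I}=\Delta_I$. If $A_s\subsetneq I$, then $W_{s,I}$ is a cone, with any element of $I\setminus A_s$ as apex. In these cases the quotient has no homology. If $I=A_s$, then $W_{s,I}=\partial\Delta_I$, whose reduced homology is $\Z[\,|A_s|-2\,]$, and the quotient has homology $H(Y_s,Y_{s+1})[\,|A_s|-2\,]$. This last case occurs for at most one $s$, and the formula follows.
\end{proof}

In Lemmas \ref{lem3} and \ref{lem4}, $\cS$ is a fixed test and
\[
\cR:=\{C[-1]:C\in\cG\setminus\cS\}.
\]
Thus $\cR$ consists of the reduced homologies of the rejected descent cones. It contains $0$ and is stable under $G\mapsto G[1]$.

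If $G$ is a finitely generated graded abelian group concentrated in degrees $\geq2$, let $M(G)$ be a finite wedge of spheres $S^a$ and Moore spaces $S^a\cup_de^{a+1}$ (a cell attached by a map of degree $d\geq2$) with reduced homology $G$. Suppose that some member of $\cR$ has positive rank. A high enough shift of it has the form $\Z[a_0]\oplus G$, with $a_0\geq2$ and $G$ concentrated in degrees $\geq2$. For $a\geq a_0$, let $T_a$ be the $(a-a_0)$-fold suspension of $M(G)$. Then $T_{a+1}$ is the suspension of $T_a$, and
\begin{equation}\label{Ta}
\tH(S^a\vee T_a)\in\cR\qquad(a\geq a_0).
\end{equation}

\begin{lemma}\label{lem3}
Suppose that the integers $\chi(G)$, $G\in\cR$, generate $\Z$. For every large enough $j$, there are simplicial complexes $X_0\subset X_1\subset\dots\subset X_\ell$ such that $X_0$ is homotopy equivalent to $S^j$, $X_\ell$ is contractible, and $H(X_{s+1},X_s)\in\cR$ for $0\leq s<\ell$.
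\end{lemma}

\begin{proof}
Some member of $\cR$ has positive rank, so \eqref{Ta} is available. For finite pointed CW complexes, write $X\rightsquigarrow X'$ if there is a finite chain of pointed maps $X\to\dots\to X'$ between such complexes, each with a mapping cone whose reduced homology is in $\cR$. This relation is transitive, and $X\rightsquigarrow X'$ implies $X\vee X''\rightsquigarrow X'\vee X''$. The mapping cone of a constant map $X\to X'$ is homotopy equivalent to the wedge of $X'$ and the suspension of $X$. Denoting a point by $*$, we have the following moves for $a\geq a_0$.

$(\alpha)$ If $\tH(X)\in\cR$, then $*\rightsquigarrow X$ and $X\rightsquigarrow*$.

$(\beta)$ $S^a\rightsquigarrow T_{a+1}\rightsquigarrow S^{a+2}$. Indeed, the two constant maps have mapping cones $T_{a+1}\vee S^{a+1}$ and $S^{a+2}\vee T_{a+2}$.

$(\gamma)$ $S^a\vee S^{a+1}\rightsquigarrow T_{a+1}\vee S^{a+1}\rightsquigarrow*$, by $(\beta)$ and $(\alpha)$.

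$(\delta)$ $S^a\cup_de^{a+1}\rightsquigarrow S^{a+1}\vee T_{a+1}\rightsquigarrow*$. The first map collapses $S^a$ and then includes $S^{a+1}$ in the wedge. The mapping cone of the collapse is homotopy equivalent to the suspension of $S^a$, so that of the first map is homotopy equivalent to $S^{a+1}\vee T_{a+1}$.

Start from $S^j$ with $j\geq a_0$. A shift by $1$ changes the sign of $\chi$, and a shift by $2$ preserves it. So by $(\alpha)$ we can wedge on finitely many spaces $M(G)$, with $G\in\cR$ concentrated in degrees $\geq a_0$, in such a way that the reduced Euler characteristic becomes $0$. Remove the Moore spaces by $(\delta)$. What remains is a wedge with as many even-dimensional as odd-dimensional spheres. By $(\beta)$, raise their dimensions until each is $b$ or $b+1$, for one large $b$. Then cancel them in pairs by $(\gamma)$. This proves that $S^j\rightsquigarrow*$.

Finally, replace the spaces of the chain by homotopy equivalent simplicial complexes, and turn the maps one after the other into inclusions, by simplicial approximation and simplicial mapping cylinders \cite[Section 2.C]{Ha}. The relative homology of each inclusion is the reduced homology of the corresponding mapping cone.
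\end{proof}

\begin{lemma}\label{lem4}
Suppose that the integers $\chi(G)$, $G\in\cR$, generate $\Z$. For some $m$, there is a coloured complex $K$ with no complete simplex such that $\tH(K_I)\in\cR$ for every nonempty $I\subset V$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem3} with an {\it odd} integer $j\geq a_0$, and set
\[
m=j+\ell+1,\qquad J=\{0,1,\dots,\ell+1\}.
\]
Note that $|V|-|J|=j$. We use three kinds of thin blocks.

{\it First kind.} Apply Lemma \ref{lem2} with $A_s=\{1,\dots,s+2\}$ for $s<\ell$ and $A_\ell=J$, with $Y_s=X_{\ell-s}$ for $s\leq\ell$, and with $Y_{\ell+1}$ a vertex of $X_0$. For $I=A_s$, $s<\ell$, the resulting block has
\[
\tH(B_I)\cong H(X_{\ell-s},X_{\ell-s-1})[s]\in\cR .
\]
None of these sets $A_s$ contains $0$. For $I=J$, it has $\tH(B_I)\cong\Z[j+\ell]=\Z[m-1]$. For all other $I$, $\tH(B_I)=0$.

{\it Second kind.} The subsets of $V$ containing $0$ are the vertices of an $m$-dimensional cube, two sets being adjacent when they differ by one element. We use Gomory's argument for the mutilated chessboard. The cube has a Hamiltonian cycle (a Gray code), along which the parity of the cardinality alternates. Since $|J|$ and $|V|$ have opposite parities, removing $J$ and $V$ from this cycle leaves two paths, possibly empty, each with an even number of vertices. So the remaining sets can be partitioned into pairs $A\subset A'$ with $|A'|=|A|+1$.

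For each pair, let $r=m-|A|\geq1$. Apply Lemma \ref{lem2} to the chain $A\subset A'$ and to the filtration formed by a disc of dimension $r+1$, its boundary sphere, and a vertex of that sphere. The resulting block has $\tH(B_I)\cong\Z[m-1]$ for $I=A$ and for $I=A'$, and $\tH(B_I)=0$ for all other $I$.

{\it Third kind.} Take a simplicial complex homotopy equivalent to $T_{m-1}$, give all its vertices the colour $0$, and identify one of them with the vertex $0$ of $\Delta$. This block has $\tH(B_I)\cong\tH(T_{m-1})$ if $0\in I$, and $\tH(B_I)=0$ otherwise.

Glue all these blocks into a thin block $\widehat K$. By \eqref{sum}, we have $\tH(\widehat K_I)\in\cR$ when $0\notin I$, and
\[
\tH(\widehat K_I)\cong\Z[m-1]\oplus\tH(T_{m-1})\quad\text{if }0\in I\neq V,\qquad \tH(\widehat K)\cong\tH(T_{m-1}).
\]
The first of these two groups is in $\cR$ by \eqref{Ta}.

Since $\widehat K$ is thin, $\Delta$ is a maximal simplex. Removing its interior gives a complex $K$ with no complete simplex, and $K_I=\widehat K_I$ for $I\neq V$. The colouring defines a simplicial retraction of $K$ onto $\partial\Delta$. Hence, by excision,
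\[
\tH(K_V)\cong\tH(\partial\Delta)\oplus H(K,\partial\Delta)\cong\Z[m-1]\oplus H(\widehat K,\Delta)\cong\Z[m-1]\oplus\tH(T_{m-1}),
\]
which is again in $\cR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The implication $(i)\Rightarrow(ii)$ is trivial.

$(iii)\Rightarrow(i)$. If $dh(\hat x)$ is not onto, take $\lambda=0$ and a unit vector $\mu$ orthogonal to its range. The descent cone of $L_{0,\mu}$ is empty, so the index is $1$. Otherwise, by Theorem \ref{thm2}, some Lagrangian has an index which is not divisible by $p$.

$(ii)\Rightarrow(iii)$. Suppose that $(iii)$ fails. Then no prime divides all the integers $\chi(G)$, $G\in\cR$, so these integers generate $\Z$. Take $K$ from Lemma \ref{lem4}, and embed it in $\Theta$ by Lemma \ref{lem1}. For $i\in V$, let $w_i:\R^n\to\R_+$ be the extension of the function equal to $1$ at the vertices of $K$ of colour $i$ and to $0$ at all other vertices of $\Theta$. The extension of the constant $1$ is $\|\cdot\|_1$. Define
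\begin{equation}\label{data}
f_i(x)=\frac{\|x\|_1}{m+2}-w_i(x),\qquad0\leq i\leq m.
\end{equation}

Let $x\neq0$, and call {\it carrier} of $x$ the smallest simplex of $\Theta$ containing $x/\|x\|_1$. Since $K$ is full and has no complete simplex, some colour $i$ is missing from the carrier. Then $w_i(x)=0$ and $f_i(x)>0$. If $x$ is feasible, this $i$ must be $0$. So the origin is the unique global solution.

Let $\lambda\in\R_+^{m+1}\setminus\{0\}$. Rescaling does not change descent cones, so assume that $\sum\lambda_i=1$. The Lagrangian $L=\sum\lambda_if_i$ equals $\frac1{m+2}-\lambda_i$ at the vertices of colour $i$, and it is positive at the vertices outside $K$. The set $I=\{i:\lambda_i>\frac1{m+2}\}$ is nonempty. By Lemma \ref{lem1} and the fullness of $K$, the cone $N(L,0)$ is homotopy equivalent to $K_I$. Therefore $C(L,0)\cong\tH(K_I)[1]\notin\cS$, and $(ii)$ fails.

It remains to compare the tests $\cS_p$. Apply Lemma \ref{lem1} to a complex made of $p+1$ points, with $\psi=-1$ at these points and $\psi=1$ at the other vertices. Then $\ind(\psi,0)=-p$. So $C(\psi,0)$ belongs to $\cS_{p'}$ for every prime $p'\neq p$, but not to $\cS_p$.
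\end{proof}

Every test defines a subdifferential of tame functions, in general not convex:
\[
\partial_\cS f(x):=\{\xi\in\R^n: C(f-\langle\xi,\cdot\rangle,x)\in\cS\}.
\]
The following consequence shows that all the tests of Theorem \ref{thm1} give the same closed convex hull, and that this hull corresponds to the derivative used in \cite{BL}.

\begin{corollary}\label{cor1}
Let $\cS$ be a test satisfying the equivalent assertions of Theorem \ref{thm1}, and let $f$ be tame at $x$. Then $\partial_\cS f(x)\neq\emptyset$ and
\[
D^+_Mf(x)(u)=\sup\{\langle\xi,u\rangle:\xi\in\partial_\cS f(x)\}\qquad(u\in\R^n).
\]
\end{corollary}

\begin{proof}
By Proposition \ref{prop1}, every $\xi\in\partial_\cS f(x)$ satisfies $\langle\xi,\cdot\rangle\leq D_M^+f(x)$. In particular $\partial_\cS f(x)$ is bounded. By Theorem \ref{thm1}, it suffices to prove the opposite inequality for $\cS=\cS_p$.

Put $P=D^+f(x)$ and $\varphi(\xi)=\ind(f-\langle\xi,\cdot\rangle,x)$. For $v\neq0$ and $t\in\R$, we have
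\begin{equation}\label{inv}
\int_{\{\langle\xi,v\rangle\geq t\}}\varphi(\xi)\,d\chi(\xi)=
\begin{cases}1,&t\leq P(v),\\0,&t>P(v).\end{cases}
\end{equation}
This is an inversion formula of the kind found in \cite{Br,Sc}, and we check it directly. By \eqref{indc} and Fubini's theorem, the left side is $(-1)^n\int\chi_c(E_u)\,d\chi(u)$, where
\[
E_u=\{\xi:\langle\xi,v\rangle\geq t,\ \langle\xi,u\rangle\leq P(u)\}.
\]
If $u$ and $v$ are independent, $E_u$ is a product of a closed quadrant and a vector space. If $u=sv$ with $s\leq0$, it is a closed half-space. In both cases $\chi_c(E_u)=0$. If $u=sv$ with $s>0$, then $E_u=\{t\leq\langle\xi,v\rangle\leq P(v)\}$. This set is empty when $t>P(v)$ and has $\chi_c=(-1)^{n-1}$ otherwise. An open ray has $\chi_c=-1$, and \eqref{inv} follows.

Let $Z$ be the closure of $\partial_{\cS_p}f(x)$. It is compact and semialgebraic. Modulo $p$, formula \eqref{inv} remains true if we integrate only over points of $Z$. In particular $Z\neq\emptyset$. Choose a finite semialgebraic Whitney stratification of $Z$ with $\varphi$ constant on each stratum.

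For $v\neq0$, the number $P(v)$ is a critical value of $\langle\cdot,v\rangle$ on some stratum (strata of dimension $0$ count as critical). Suppose that it is not. There are finitely many critical values, so by Thom's first isotopy lemma \cite[Part I, Section 1.5]{GM}, the proper map $\langle\cdot,v\rangle:Z\to\R$ is a trivial fibration, compatibly with the strata, over an open interval containing $P(v)$. For $t<t'$ in this interval, the part of each stratum where $t\leq\langle\xi,v\rangle<t'$ is a product with a half-open interval, so it has $\chi_c=0$. The left side of \eqref{inv} is then constant modulo $p$ near $t=P(v)$, which is false.

By semialgebraic choice \cite[Chapter 6]{Dr}, there is a semialgebraic map $v\mapsto\xi(v)\in Z$ such that $P(v)=\langle\xi(v),v\rangle$ and $v$ is normal at $\xi(v)$ to the stratum containing $\xi(v)$. Outside a closed semialgebraic set of dimension less than $n$, this map is $C^1$ and stays locally in one stratum. There the range of $d\xi(v)$ is orthogonal to $v$, and differentiation gives $\nabla P(v)=\xi(v)\in Z$. Thus the Lipschitz function $P$ has its gradient in $Z$ almost everywhere. Consequently $P(w+u)-P(w)\leq\max_{\xi\in Z}\langle\xi,u\rangle$ for all $w$ and $u$. It remains to take the supremum over $w$.
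\end{proof}

\section{Optimization with inequality and nonsmooth equality constraints}\label{S4}

When $h$ is not smooth, a zero of its directional derivative need not be tangent to the set $\{h=0\}$, and the proof of Theorem \ref{thm2} breaks down. The second main result shows that the classification itself changes. Recall that $\cS_0$ is the set of all $C\in\cG$ with $C\otimes\Q\neq0$. It is a test, and it strictly contains each $\cS_p$, by the last paragraph of the proof of Theorem \ref{thm1}.

\begin{theorem}\label{thm3}
For a test $\cS$, the following assertions are equivalent.

$(i)$ For all $n,m,k$, the $\cS$-rule holds at every local solution $\hat x$ of every problem $(\mathcal P)$ in which the $f_i$ and the components of $h$ are tame at $\hat x$.

$(ii)$ For all $n,m$, the $\cS$-rule holds at $0$ whenever $k=1$, the $f_i$ are continuous, piecewise linear and positively homogeneous on $\R^n$, $h$ is locally Lipschitz and semialgebraic, and $0$ is the unique global solution.

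$(iii)$ $\cS_0\subset\cS$.
\end{theorem}

\begin{proof}
The implication $(i)\Rightarrow(ii)$ is trivial.

$(ii)\Rightarrow(iii)$. Suppose that $(iii)$ fails, and define $\cR$ as in Section \ref{S3}. Some member of $\cR$ has positive rank, so \eqref{Ta} is available. Take $m=a_0$. For each $A\subset V$ containing $0$, apply Lemma \ref{lem2} with $\ell=0$ and $A_0=A$, taking for $Y_0$ a disc of dimension $m+2-|A|\geq1$ and for $Y_1$ its boundary. The resulting block has $\tH(B_I)\cong\Z[m]$ for $I=A$, and $\tH(B_I)=0$ for all other $I$. Glue these blocks together with a block of the third kind, as in Lemma \ref{lem4}, made from $T_m$. By \eqref{sum} we obtain a block $K$ with
\[
\tH(K_I)\cong\Z[m]\oplus\tH(T_m)\quad\text{if }0\in I,\qquad\tH(K_I)=0\quad\text{otherwise.}
\]
All these groups are in $\cR$.

The block $K$ is not thin, and the role of the equality constraint will be to exclude its complete simplices. For $A=V$, the complex $Y_1$ consists of two points. The corresponding block therefore has exactly two complete simplices, and they are disjoint: the distinguished one $\Delta^+=\Delta$, and another one $\Delta^-$. Since the blocks meet only along $\Delta^+$, every complete simplex of $K$ other than $\Delta^-$ is disjoint from $\Delta^-$.

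Add two uncoloured vertices $v_+$ and $v_-$. Let $K'$ be the union of $K$, the cone over $\Delta^+$ with apex $v_+$, and the cone over $\Delta^-$ with apex $v_-$. Embed $K'$ in $\Theta$ by Lemma \ref{lem1}, and define the $f_i$ by \eqref{data}. Let $w_\pm$ be the extension of the indicator function of the vertex $v_\pm$. Let $g$ be the extension of the function equal to $-1$ at the vertices of $\Delta^-$, to $1$ at the other vertices of $K$, and to $0$ at the remaining vertices of $\Theta$. Set
\[
h=w_+-w_-+g\,|g| .
\]
This function is locally Lipschitz and semialgebraic, and $D^+h(0)=w_+-w_-$.

Suppose that $x\neq0$ and that $f_i(x)\leq0$ for all $0\leq i\leq m$. Then every $w_i(x)$ is positive, so the coloured vertices of the carrier of $x$ span a complete simplex $\sigma$ of $K$. Recall that $K'$ is full. If $\sigma=\Delta^-$, the carrier does not contain $v_+$, and $g(x)<0$; hence $h(x)<0$. If $\sigma\neq\Delta^-$, the carrier does not contain $v_-$, and $g(x)>0$; hence $h(x)>0$. In neither case is $x$ feasible. So the origin is the unique global solution.

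Let $(\lambda,\mu)\in\Lambda$. If $\lambda=0$, the function $D^+L_{\lambda,\mu}(0)$ is negative at exactly one vertex of $\Theta$, and the descent cone is contractible. If $\lambda\neq0$, rescale so that $\sum\lambda_i=1$. The vertices where $D^+L_{\lambda,\mu}(0)<0$ are then those with colour in the nonempty set $I=\{i:\lambda_i>\frac1{m+2}\}$, together with at most one of $v_\pm$. They span either $K_I$, or $K_I$ with a cone attached along one nonempty simplex. In both cases the descent cone is homotopy equivalent to $K_I$. So no Lagrangian is $\cS$-stationary, and $(ii)$ fails.

$(iii)\Rightarrow(i)$. We use a coincidence argument in the tradition of Eilenberg and Montgomery \cite{EM}. Discard the inactive constraints, put $d=m+k$, and let
\[
F=(f_0-f_0(\hat x),f_1,\dots,f_m,h):\Omega\to\R^{d+1},
\]
so that $F(\hat x)=0$. If $d=0$, then $N(f_0,\hat x)=\emptyset$ and the rule holds. Let $d\geq1$, and suppose that $\tH(N(L_{\lambda,\mu},\hat x);\Q)=0$ for every $(\lambda,\mu)\in\Lambda$.

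Define a retraction $\rho$ of the unit sphere $S^d$ onto $\Lambda$ by taking the absolute values of the first $m+1$ coordinates. For $z\in S^d$, $u\in\R^n$ and small $t>0$, set
\[
\psi_t(z,u)=t^{-1}\langle\rho(z),F(\hat x+tu)\rangle,\qquad U=\Bigl\{(z,u):\limsup_{t\to0^+}\psi_t(z,u)<0\Bigr\}.
\]
The fibre of $U$ over $z$ is $N(L_{\rho(z)},\hat x)$. On each bounded set, the functions $\psi_t$ with $t$ small have a common Lipschitz constant. Hence $U$ is open in $S^d\times\R^n$, and on each compact subset of $U$ we have $\psi_t<0$ for all small $t$.
\vskip3mm
{\bf Claim.} There is a compact set $Q\subset U$ such that the projection $\pi:Q\to S^d$ is not null-homotopic.

\begin{proof}[Proof of the claim]
We use rational coefficients, and \v Cech cohomology for compact sets. Write $S^n=\R^n\cup\{\infty\}$ and $Z=(S^d\times S^n)\setminus U$. By Alexander duality \cite[Section 6.2]{Sp}, every fibre of the projection $Z\to S^d$ has the cohomology of a point. The Vietoris--Begle theorem \cite[Section 6.9]{Sp} states that a continuous surjection between compact Hausdorff spaces with such fibres induces an isomorphism in cohomology. Consequently, restriction from $Z$ to the section $S^d\times\{\infty\}$ is also an isomorphism.

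Let $\omega\in H^n(S^d\times S^n)$ be the pullback of a generator of $H^n(S^n)$. It vanishes on that section, hence on $Z$. So it comes from $H^n(S^d\times S^n,Z)$, which duality identifies with $H_d(U)$ \cite[Section 6.2]{Sp}. The Poincar\'e dual of $\omega$, a nonzero multiple of $[S^d\times\{\infty\}]$, is therefore represented by a cycle in $U$. The projection of this cycle to $S^d$ is not a boundary. We take for $Q$ its support.
\end{proof}

Fix $t>0$ so small that, for all $(z,u)\in Q$, we have $\psi_t(z,u)<0$ and the point $\hat x+tu$ lies in a neighbourhood on which $\hat x$ is optimal and $F$ is Lipschitz. Let $e_0=(1,0,\dots,0)$. For small $\varepsilon>0$, the vector $y(u)=F(\hat x+tu)+\varepsilon e_0$ still satisfies
\[
\langle\rho(z),y(u)\rangle<0\qquad((z,u)\in Q).
\]
Let $y^+(u)$ be obtained from $y(u)$ by replacing its first $m+1$ coordinates by their positive parts. We have $y^+(u)\neq0$, for otherwise $\hat x+tu$ would be feasible with $f_0(\hat x+tu)\leq f_0(\hat x)-\varepsilon$. So $\nu(z,u)=y^+(u)/\|y^+(u)\|_2$ defines a continuous map $\nu:Q\to\Lambda$, and
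\[
\langle\rho(\nu(z,u)),y(u)\rangle=\|y^+(u)\|_2>0 .
\]
Comparing the last two displays, we see that $\nu(z,u)\neq z$ on $Q$. Hence $\pi$ is homotopic to $-\nu$, through the normalized segments joining them. But $-\nu$ omits the point $e_0$, so it is null-homotopic. This contradicts the claim.
\end{proof}

\begin{remark}
The counterexamples in Theorems \ref{thm1} and \ref{thm3} use $(T_2)$, and their size depends on the test. We have not classified the tests which are valid for fixed $n$ and $m$, nor those which may distinguish between descent cones with the same homology.
\end{remark}

\end{document}
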